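# How many core-points does DBSCAN need? Near-tight bounds for DBSCAN++ on i.i.d. samples

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN++ speeds up DBSCAN by making density queries at only $m$ of the $n$ sample points. We determine how fast its outliers approach those of DBSCAN, and how much a better choice of the $m$ points can achieve. We work in the setting of its level-set guarantee: i.i.d. samples in fixed dimension $D$, a continuous compactly supported density with a $\beta$-regular level-set, the prescribed bandwidth, and $\text{minPts}=k$ between $C\log^2 n$ and roughly $n^{2\beta/(2\beta+D)}$.

Under uniform or greedy $K$-center initialization with $Cn/k\le m\le n/\mathrm{polylog}\,n$, the worst-case expected fraction of extra outliers is $(mk/n)^{-1/(2D)}$, up to logarithmic factors. In contrast, we give an adaptive initialization that with high probability returns exactly the clusters and outliers of DBSCAN. It uses $(n/k)\,\mathrm{polylog}\,n$ queries and near-linear time, both in expectation. This query count is optimal up to logarithms when the level-set has positive probability. For $D\ge2$, it cannot be attained in general once $k$ exceeds the above range by a polynomial factor and is at most $n^{1-\Omega(1)}$.

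## 1. Introduction

DBSCAN (Ester et al., 1996) is a standard tool for clustering and outlier detection. It calls a sample point a core-point if its $\varepsilon$-ball holds at least $k$ sample points. Nearby core-points are linked into clusters, and points far from every core-point are reported as noise. The expensive step is the density query at each sample point.

Jang and Jiang (2019) introduced DBSCAN++, which queries only $m$ points, chosen uniformly or by the greedy $K$-center rule. They showed that $m\approx n/k$ retains the minimax rate for level-set estimation. For the output itself, they proved that every noise point of DBSCAN remains a noise point of DBSCAN++. Their experiments suggest that the additional noise points, which we call *false outliers*, disappear quickly as $m$ grows, but no rate is given.

In this paper, we ask how large $m$ must be for DBSCAN++ to reproduce DBSCAN. We keep their statistical setting: i.i.d. samples in fixed dimension, a regular level-set, and their bandwidth, with $k$ up to roughly $n^{2\beta/(2\beta+D)}$ (Sections 4.1 and 4.2).

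We first show that, up to logarithms, their budget of $n/k$ queries already suffices for the exact output. An adaptive initialization recovers every cluster and every noise point of DBSCAN with probability at least $1-n^{-4}$, in near-linear expected time (Theorem 1). It does not decide which of the unqueried points are core-points.

We then show that the two existing initializations are far from this. On a worst-case density, and for $Cn/k\le m\le n/\mathrm{polylog}\,n$, both turn an expected fraction $(mk/n)^{-1/(2D)}$ of the sample into false outliers, up to logarithms (Theorem 2).

Finally, we give lower bounds for every initialization (Theorem 3). Order $n/k$ queries are needed when the level-set has positive probability. For $D\ge 2$ and $k=n^\alpha$ with $2\beta/(2\beta+D)<\alpha<1$, some densities require polynomially more. The hard densities in Theorems 2 and 3 depend on $n$, but their regularity constants do not.

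Theorems 1 and 2 have the same cause. Near the threshold $k$, the empirical density is as rough as a Brownian field. Rough fields have tiny peaks, which a subsample easily misses. However, the set where such a field exceeds a threshold also has very few extreme points, and only those need to be located precisely.

## 2. Related Works

For worst-case inputs with $D\ge3$, Gan and Tao (2017) gave a conditional $\Omega(n^{4/3})$ lower bound for exact DBSCAN and proposed an approximate version. In the plane, near-linear exact algorithms are known for constant $k$ (de Berg et al., 2017). The statistically optimal $k$ is polynomial in $n$ (Jiang, 2017), and on our data the usual grid implementation then takes order $nk$ time.

Esfandiari et al. (2021) attained the level-set rate of DBSCAN++ in near-linear time, and Jiang et al. (2020) obtained guarantees for subsampling edges. Both modify the output of DBSCAN. The closest exact method is AnyDBC (Mai et al., 2016), which chooses queries actively and skips those that cannot change the clustering. Our test for settled cubes uses that idea. AnyDBC is correct on every input, and its savings were demonstrated experimentally. We know of no earlier bound near $n/k$ on the queries needed for exact output, and no earlier rate for false outliers.

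Our analysis is guided by work on Brownian optimization. Counts in moving sets resemble Chentsov's (1957) construction of Lévy's Brownian field. A fixed grid approximates the maximum of a Brownian path at a polynomial rate (Asmussen et al., 1995). Optimistic refinement (Munos, 2011) needs only polylogarithmically many evaluations (Grill et al., 2018), and our refinement follows that scheme. Grill et al. use exact formulas for one-dimensional Brownian motion, whereas we must count extreme points in all directions for a non-Gaussian field.

Relating one-sided events to the location of a maximum goes back at least to Molchan (1999). Our main tool is a multinomial analogue of the Cameron–Martin shift; see Chatterjee (2019) for the use of such perturbations in anti-concentration.

## 3. Algorithm

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^D$, and write $k=\text{minPts}$ and $\ell=\log n$. Let $B(A,r)$ be the closed $r$-neighborhood of a point or set $A$. For every $y\in\mathbb R^D$, put
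$$N(y):=|X\cap B(y,\varepsilon)|.$$
A sample point $x$ is a *core-point* if $N(x)\ge k$. A *density query* at $x$ computes $X\cap B(x,\varepsilon)$.

**Definition 1.** Given $S\subseteq X$, join two core-points of $S$ when they are within distance $\varepsilon$. The connected components of this graph are the *components* of $S$. Each component $K$ gives a *cluster* $X\cap B(K,\varepsilon)$. Sample points in no cluster are *noise*.

DBSCAN++ returns these clusters for its chosen set $S$, and DBSCAN is the case $S=X$. A border point may lie in several clusters. The pseudocode of Jang and Jiang merges clusters that overlap, and our results also hold under that convention.

**Definition 2.** The set $S$ is *exact* if it gives the same clusters as $X$. A *false outlier* is a sample point that is noise for $S$ but not for $X$. We write $\Phi(S)$ for the number of false outliers divided by $n$.

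From now on, lengths are measured in units of $\varepsilon$, except where we describe the density $f$ or write $\varepsilon$ explicitly.

### 3.1 Uniform and K-Center Initialization

The uniform initialization takes a uniformly random $m$-subset of $X$. The greedy $K$-center initialization (Gonzalez, 1985) starts from $x_1$ and keeps adding the sample point farthest from the current set, until it has $m$ points.

### 3.2 Adaptive Initialization

Fix nested dyadic partitions of $\mathbb R^D$ in which the cubes of level $j$ have diameter $s_j=2^{-j}\ell^{-3}$. Let $J$ be the largest $j\ge 0$ with $ks_j^D\ge\ell^2$. If there is none, then $k<\ell^{3D+2}$ and we take $S=X$. Define the tolerance
$$\omega(s):=\ell^2\sqrt{ks}.$$

**Algorithm 1: Adaptive Initialization**

1. Set $S\gets\emptyset$. The nonempty cubes of level $0$ are active.
2. For $j=0,\dots,J$:
   - In each active cube $Q$, pick a sample point $x_Q$, query it, and add it to $S$.
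   - Discard $Q$ if it is *low*, meaning $N(x_Q)<k-\omega(s_j)$.
   - Discard $Q$ if it is *settled*, meaning $X\cap B(x_Q,1+s_j)\subseteq B(K,1)$ for some component $K$ of $S$.
   - If $j<J$, replace each surviving cube by its nonempty children.
3. Query every sample point in the surviving cubes, add these points to $S$, and return $S$.

### 3.3 Time Complexity

We use the real RAM with the floor function. Suppose that every unit ball contains $O(k)$ sample points. After bucketing $X$ in a grid, a query scans $O(k)$ points.

At each level, we compute the components from the stored neighbor lists in $O(k|S|)$ time. We label each sample point with the components within distance $1$ of it. There are $O(1)$ of these, since distinct components are more than $1$ apart. Testing whether a cube is settled then scans $O(k)$ labels.

There are $O(\ell)$ levels, so the total time is $O((n+k|S|)\ell^2)$. On an arbitrary input it is $O(n^2\ell^2)$.

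## 4. Theoretical Analysis

### 4.1 Regularity Assumptions

The points of $X$ are drawn i.i.d. from a density $f$. Fix $\lambda>0$ and let $L_f:=\{f\ge\lambda\}$.

**Assumption 1.** The density $f$ is continuous on $\mathbb R^D$, bounded by $\Lambda$, and supported in $B(0,r_{\max})$.

**Assumption 2 ($\beta$-regularity).** The set $L_f$ is nonempty, and every $x\notin L_f$ satisfies
$$\check C\min\{d(x,L_f),r_c\}^\beta\le\lambda-f(x)\le\hat C\,d(x,L_f)^\beta .$$

These are the assumptions of Jang and Jiang, written so that constants are uniform over the class. They impose the inequalities only near $L_f$, which by compactness gives the form above for each fixed $f$.

### 4.2 Hyperparameter Settings

Let $v_D$ be the volume of the unit ball, and fix $a>0$. The bandwidth is defined by
$$k=(1-\gamma)\lambda v_Dn\varepsilon^D,\qquad \gamma:=a\ell/\sqrt k. \tag{1}$$
This is the choice of Jang and Jiang when $a=(16\log(2/\delta))^2$. Except in Theorem 3(b), we assume
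$$C_l\,\ell^2\le k\le C_u\,\ell^{2D/(2\beta+D)}\,n^{2\beta/(2\beta+D)}, \tag{2}$$
with $C_l$ large and $C_u$ small. Then $\gamma$ and $\varepsilon^\beta/\gamma$ are below any constant we need. Their upper limit has the logarithmic exponent $2D/(2+D)$, so for $\beta>1$ ours is smaller by a power of $\log n$.

Throughout, $n$ is sufficiently large. Constants, including those hidden by $O(\cdot)$ and $\asymp$, depend only on $D$, $a$, $\lambda$ and the constants in the assumptions.

### 4.3 Roughness of the empirical density

Let $\mu(R):=\mathbb E|X\cap R|$. In units of $\varepsilon$, the measure $\mu$ has density $kf/((1-\gamma)\lambda v_D)=O(k)$, which we call the *intensity*. Its support lies in a ball of volume $O(n/k)$.

Boolean combinations of at most $2D+3$ balls and half-spaces form a class of bounded VC dimension. By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-n^{-4}$ every such set $R$ satisfies
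$$\big||X\cap R|-\mu(R)\big|\le C\big(\sqrt{\ell\mu(R)}+\ell\big). \tag{3}$$
Call this event $\mathcal E$.

Let $U$ be the set of $z$ such that the intensity lies in $(1\pm C_0\gamma)k/v_D$ throughout $B(z,3)$. Here $C_0$ is a large constant, and $C_l$ is large enough that $C_0\gamma\le1/2$.

**Lemma 1.** On $\mathcal E$, the following hold.

(a) $N\ge k$ on $L_f$.

(b) Every $z\notin U$ is dense or sparse. *Dense* means that the intensity is at least $k/v_D$ on $B(z,3)$ and $N\ge k$ on $B(z,2)$. *Sparse* means that $N\le k-c\ell\sqrt k$ on $B(z,2)$.

(c) If $z\in U$, $1/k\le s\le1$, and $y,y'\in B(z,2)$ satisfy $|y-y'|\le s$, then $|N(y)-N(y')|\le C\ell\sqrt{ks}$.

*Proof.* In the original units, let $r_0=(2\gamma\lambda/\check C)^{1/\beta}\le r_c$. There are three cases.

- If $d(z,L_f)\le3\varepsilon$, then $f\ge\lambda-\hat C(6\varepsilon)^\beta\ge\lambda(1-\gamma/2)$ on $B(z,3\varepsilon)$.
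- If $d(z,L_f)>r_0+3\varepsilon$, then $f\le\lambda(1-2\gamma)$ on that ball.
- Otherwise $0\le\lambda-f\le\hat C(r_0+6\varepsilon)^\beta=O(\gamma)$ on that ball, so $z\in U$.

On $B(z,2\varepsilon)$, the mean of $N$ is at least $k+k\gamma/2$ in the first case and at most $k-k\gamma$ in the second. The gap $k\gamma=a\ell\sqrt k$ dominates the error $O(\sqrt{\ell k})$ in (3). This gives (a) and (b).

For (c), the sets $B(y,1)\setminus B(y',1)$ and $B(y',1)\setminus B(y,1)$ have the same volume $O(s)$. Their $\mu$-masses are $O(ks)$ and differ by $O(\gamma ks)=O(\ell\sqrt{ks})$. Apply (3) to both. ∎

The next lemma bounds the cost in probability of moving a few sample points.

**Lemma 2 (Moving points).** Let $Z$ be an i.i.d. sample. Let $R_0,\dots,R_p$ be fixed disjoint sets, with counts $n_i$ and expected counts $\mu_i>0$. Fix integers $b_1,\dots,b_p\ge0$ and put $b_0=b_1+\dots+b_p$. Let $\mathcal T$ be the event that $|n_i-\mu_i|\le d_i$ for all $i$, where $d_0+b_0\le\mu_0/2$.

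On $\mathcal T$, form $Z'$ as follows. For each $i\ge 1$, take $b_i$ uniformly chosen points out of $R_0$ and redraw them from the distribution conditioned on $R_i$. Then every event $F$ satisfies
$$\mathbb P(Z\in F)\ge e^{-\kappa}\,\mathbb P(Z\in\mathcal T,\ Z'\in F),\qquad \kappa:=2\sum_{i=0}^p\frac{b_i(d_i+b_i)}{\mu_i}.$$

*Proof.* Given the counts of $Z$, the sample $Z'$ has the law of $Z$ conditioned on the shifted counts. On $\mathcal T$, the multinomial probability of the shifted counts, divided by that of the original counts, is
$$\prod_{i=1}^p\prod_{j=1}^{b_i}\frac{\mu_i}{n_i+j}\cdot\prod_{j=0}^{b_0-1}\frac{n_0-j}{\mu_0}\ \ge\ e^{-\kappa}.$$
The shift is injective, so we may sum over count vectors. ∎

We will move points into thin *caps* just inside a unit sphere. For $u\le1/(32D)$ and $e\in\{\pm e_1,\dots,\pm e_D\}$, define
$$R(z,u,e):=\Big\{z+p:\ 1-2u<|p|\le1-u,\ \ \langle p,e\rangle\ge1-\tfrac1{8D}\Big\}.$$
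Each cap has volume $\asymp u$. Caps around $z$ are disjoint if they have different $e$, or if their values of $u$ differ by a factor of at least $2$.

**Lemma 3.** If $|y-z|\ge4\sqrt D\,u$, then $B(y,1)$ misses one of the $2D$ caps $R(z,u,e)$.

*Proof.* Put $v=y-z$ and choose $e$ with $\langle v,e\rangle\le-|v|/\sqrt D$. A point $z+p$ of this cap has $|p-e|\le1/(2\sqrt D)$, so $\langle v,p\rangle\le-|v|/(2\sqrt D)$. Hence $|p-v|^2>1-4u+|v|/\sqrt D\ge1$. ∎

### 4.4 Exact recovery result

**Theorem 1.** Suppose that Assumptions 1 and 2, (1) and (2) hold. With probability at least $1-n^{-4}$, Algorithm 1 returns an exact set $S$. Moreover,
$$\mathbb E|S|\le\frac nk(\log n)^{24D},$$
and the expected running time, including the clustering, is $O(n(\log n)^{24D})$.

The main step is to count the places where the set $\{N\ge k\}$ can nearly be touched from outside by a ball.

**Definition 3.** A point $z\in U$ is *$s$-exposed* if $N(z)\ge k-2\omega(s)$ and, for some unit vector $\theta$, we have $N\le k+\omega(s)$ on $B(z+\theta/4,1/4)$.

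A smooth boundary could be touched at order $s^{1-D}$ grid points per unit cube. For $N$, the number is polylogarithmic at every scale.

**Lemma 4.** Let $1/k\le s\le1$, and let $G$ be the set of centers of a fixed grid of cubes of diameter $s$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{z\in G\cap U: z\text{ is }s\text{-exposed}\}\big]\le C\frac nk\,\ell^{24D-8}.$$

*Proof.* Put $\eta=\ell^{-8}$. If $s>\eta^2$, then $|G\cap U|=O((n/k)\eta^{-2D})$, which suffices. So assume $s\le\eta^2$.

Let $\Theta$ be an $\eta$-net of the unit sphere of size $O(\eta^{1-D})$. For $\theta\in\Theta$, define
$$H(z,\theta):=\{y:\ s/\eta\le|y-z|\le\eta,\ \ \langle y-z,\theta\rangle\ge0\}.$$
Call $z$ *$\theta$-extreme* if $N(z)\ge k-2\omega(s)$ and $N<k-2\omega(s)$ on $H(z,\theta)$.

*Extreme points are few.* Two $\theta$-extreme points cannot be at a distance in $[s/\eta,\eta]$, since one would lie in the set $H$ of the other. So a cube of diameter $\eta$ contains $O(\eta^{-D})$ points of $G$ that are $\theta$-extreme. Hence, for every sample, $G\cap U$ contains $O((n/k)\eta^{-2D})$ of them.

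*Exposed points are nearly extreme.* Suppose that $\mathcal E$ holds and $z$ is $s$-exposed in direction $\theta'$. Choose $\theta\in\Theta$ within $\eta$ of $\theta'$. For $y\in H(z,\theta)$ and $r=|y-z|$,
$$|y-z-\theta'/4|^2\le r^2+\eta r/2+1/16\le(1/4+3\eta r)^2 .$$
Thus $y$ is within $3\eta r$ of the ball in Definition 3. Since $\eta r\ge s$, Lemma 1(c) gives
$$N(z)\ge k-2\omega(s),\qquad N(y)\le k+2\omega(\eta|y-z|)\quad\text{for all }y\in H(z,\theta).$$
Call this event $W(z,\theta)$.

*Nearly extreme points can be made extreme.* For each $i\ge0$ with $r_i:=2^is/\eta\le\eta$, and each $e$, move $\lceil5\omega(\eta r_i)\rceil$ points from $R_0=B(z,1/2)$ to the cap $R(z,r_i/(4\sqrt D),e)$. This leaves $N(z)$ unchanged.

Let $y\in H(z,\theta)$ with $r_i\le|y-z|<2r_i$. The ball $B(y,1)$ contains $R_0$, and by Lemma 3 it misses a cap of index $i$. So on $W(z,\theta)$, the new value of $N(y)$ is at most
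$$k+(2\sqrt2-5)\,\omega(\eta r_i)<k-2\omega(s).$$
The move therefore makes $z$ $\theta$-extreme.

A cap of index $i$ has mass $\asymp kr_i\ge\ell^8$ and receives $O(\ell^{-2}\sqrt{kr_i})$ points. The set $R_0$ has mass $\asymp k$ and loses $O(\ell^{-2}\sqrt k)$ points. Take the tolerances in Lemma 2 from (3), so that $\mathcal E\subseteq\mathcal T$. Then each of the $O(\ell)$ terms of $\kappa$ is $O(\ell^{-3/2})$, and so
$$\mathbb P(W(z,\theta)\cap\mathcal E)\le2\,\mathbb P(z\text{ is }\theta\text{-extreme}).$$
Summing over $z\in G\cap U$ and $\theta\in\Theta$ gives $O((n/k)\eta^{1-3D})$, as claimed. ∎

*Proof of Theorem 1.* If $k<\ell^{3D+2}$, then $S=X$ and the claims follow from Section 3.3. Otherwise, work on $\mathcal E$.

Say that a component $K$ of the current set $S$ *serves* a sample point $y$ if $X\cap B(y,1)\subseteq B(K,1)$. Queried core-points are served, and so are all sample points of a settled cube. A served point stays served as $S$ grows. We use two facts.

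(i) *If $K$ serves $y$, $K'$ serves $y'$, and $|y-y'|\le1$, then $K=K'$.* Since $K'$ serves $y'$, some point of $K'$ is within $1$ of $y$. Since $K$ serves $y$, that point is within $1$ of $K$.

(ii) *A cube containing a core-point $x$ is never low.* If $x\in U$, this follows from Lemma 1(c). Otherwise $x$ is dense, and $N\ge k$ on the whole cube.

*Exactness.* By (ii), each core-point is eventually queried or lies in a settled cube, so it ends up served. Let $K^*$ be a component of $X$. By (i), a single component $K$ of $S$ serves all points of $K^*$. It is adjacent to $K^*$, so $K\subseteq K^*$, and hence $X\cap B(K,1)=X\cap B(K^*,1)$. Every component of $S$ arises in this way, because it serves its own points. So $S$ is exact.

*Surviving cubes are exposed.* Let $Q$ survive the tests at level $j$. Write $z$ for its center and $s=s_j$, and consider $S$ at that time.

We claim that there is a point $x\in B(z,1+2s)$ such that $B(x,1)\cap B(z,1/2)$ contains no served point. If $B(z,1/2)$ contains no served point, take $x=z$. Otherwise, by (i), one component $K$ serves all served points in $B(z,1/2)$. As $Q$ is not settled, some $x\in X\cap B(x_Q,1+s)$ lies outside $B(K,1)$. This $x$ proves the claim.

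Let $\theta$ be the direction of $x-z$, chosen arbitrarily if $x=z$. The ball $B':=B(z+\theta/4,1/4-2s)$ lies in $B(x,1)\cap B(z,1/2)$, so it contains no served point.

Now consider a nonempty level-$j$ cube whose sample points are all core-points. By (ii), either one of its ancestors was settled or one of its points was queried. In both cases it contains a served point. Therefore every nonempty level-$j$ cube inside $B'$ contains a non-core-point.

The point $z$ is not sparse, because $\omega(s)\le\sqrt{\ell k}$ and $Q$ is not low. So the intensity is $\Omega(k)$ on $B(z,3)$, and by (3) every level-$j$ cube inside $B'$ is nonempty. It follows that $z$ is not dense either, and so $z\in U$.

Each point of $B(z+\theta/4,1/4)$ is within $4s$ of all of some level-$j$ cube inside $B'$, and hence of a non-core-point. Lemma 1(c) gives $N\le k+\omega(s)$ on this ball. It also gives $N(z)\ge N(x_Q)-\omega(s)\ge k-2\omega(s)$. So $z$ is $s$-exposed.

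*Counting.* Level $0$ uses $O((n/k)\ell^{3D})$ queries. A survivor at a level below $J$ causes at most $2^D$ queries at the next level. A survivor at level $J$ contains $O(\ell^2)$ sample points by (3). Since $J=O(\ell)$, Lemma 4 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}|S|\big]=O\big((n/k)\,\ell^{24D-6}\big).$$
On $\mathcal E$, unit balls contain $O(k)$ sample points, so Section 3.3 gives the time bound. The complement of $\mathcal E$ contributes $o(1)$ to both expectations. ∎

**Corollary 1.** Under the conditions of Theorem 1, take $k\asymp n^{2\beta/(2\beta+D)}$. Then adaptive DBSCAN++ returns the output of DBSCAN with high probability, using $n^{D/(2\beta+D)}\,\mathrm{polylog}\,n$ queries in expectation.

Up to logarithms, this is the budget with which Jang and Jiang match the estimation rate of DBSCAN.

### 4.5 Outlier detection

We now turn to the two initializations of Section 3.1. Put $t:=mk/n$.

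**Theorem 2.** Suppose that (1) and (2) hold, and let $S$ be the uniform or the greedy $K$-center initialization of size $m$.

(a) Under Assumptions 1 and 2,
$$\mathbb E\,\Phi(S)\le C(\log n)^2\,t^{-1/(2D)}.$$

(b) Let $\lambda=1$. There is a density, depending on $n$ and $k$, that satisfies Assumptions 1 and 2 with constants depending only on $D$ and $\beta$, and for which
$$\mathbb E\,\Phi(S)\ge\frac{c}{\log n}\,t^{-1/(2D)}\qquad\text{whenever}\quad \frac{Cn}k\le m\le\frac n{(\log n)^{7D}}.$$

We use two elementary facts. First, a uniform $S$ is itself an i.i.d. sample. It therefore satisfies (3), with $m\mu/n$ in place of $\mu$, with probability at least $1-n^{-4}$.

Second, let $\tau=\max_{x\in X}d(x,S)$ for the greedy set. Its points are at mutual distance at least $\tau$, so comparing volumes gives $\tau=O(t^{-1/D})$. On $\mathcal E$, the covering of $X$ by $m$ balls gives $n\le Cm(k\tau^D+\ell)$. Hence $\tau\asymp t^{-1/D}$ in the range of (b).

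*Proof of (a).* Let $s=(C_1\ell/t)^{1/D}$ with $C_1$ large. We may assume $s\le1/2$, since otherwise the bound is trivial. By the facts above and (3), with probability $1-O(n^{-4})$ the event $\mathcal E$ holds and $S$ meets every $s$-ball on which the intensity is at least $k/(2v_D)$.

On this event, a false outlier $x$ is neither dense nor sparse, so $x\in U$. Let $M(x)$ be the maximum of $N$ over $B(x,1)$. Every point of $B(x,1)$ is within $2s$ of $S\cap B(x,1)$, a set with no core-point. Lemma 1(c) gives
$$k\le M(x)\le k+C\ell\sqrt{ks}.$$

Condition on $x_i=x\in U$. Then $M(x)=1+M'$, where $M'$ is the same maximum computed from the other $n-1$ points. Cover $B(x,1)$ by $O(1)$ cubes of diameter $1$ that meet it. Let $R_1$ be one of these cubes, and let $R_0=B(x,3)\setminus B(x,2)$.

If the maximum is attained in $R_1$, moving $b$ points from $R_0$ to $R_1$ raises $M'$ by exactly $b$. For $0\le b\le\sqrt{k/\ell}$, apply Lemma 2 with $d_i=C\sqrt{k\ell}$, so that $\kappa=O(1)$. For every integer $v$,
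$$\mathbb P(M'=v,\text{ attained in }R_1)\le C\,\mathbb P(M'=v+b)+O(n^{-4}).$$
Averaging over $b$ and summing over the cubes gives $\mathbb P(M'=v)=O(\sqrt{\ell/k})$. Therefore $\mathbb E\,\Phi(S)=O(\ell^{3/2}\sqrt s)$, which implies (a). ∎

**Test densities.** Our lower bounds use the following construction, in the original units. Let $V=[0,1/2]^D$. Let $L\subseteq V$ be closed, with every point of $V$ within $O(w)$ of $L$. Let $\psi$ be continuous with $|\psi|\le1/2$, nonnegative on $L$, and equal to $-\min\{d(\cdot,L),w\}^\beta$ off $L$. Set
$$f=\big(1+\psi-(d(\cdot,V)/\sigma)^\beta\big)_+, \tag{4}$$
where $\sigma$ makes the integral equal to $1$. Since $V$ carries mass at most $3/4$, we have $\sigma\asymp1$. Moreover,
$$d(x,L)\asymp\min\{d(x,L),w\}+d(x,V).$$
So Assumptions 1 and 2 hold with $\lambda=1$, $L_f=L$, and constants depending only on $D$ and $\beta$.

*Proof of (b).* Let $A$ be a large constant, and define $w$ by $1-w^\beta=(1-\gamma)(1-A/\sqrt k)$. By (2), $w$ is small and $w\ge8\varepsilon$. Obtain $L$ by removing $\Omega(w^{-D})$ disjoint open balls of radius $2w$ from the interior of $V$. Take (4) with $\psi=0$ on $L$.

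Return to units of $\varepsilon$. Call $x$ *deep* if the intensity equals $(k-A\sqrt k)/v_D$ on $B(x,4)$. Deep points lie in $U$ and occupy volume $\Omega(n/k)$. With a small constant $c_1$, set
$$s=c_1t^{-1/D},\qquad\rho=s/\ell^2,\qquad g=\lceil\sqrt{k\rho}\,\rceil,\qquad h=(\ell^2/k)^{1/D}.$$
On $\mathcal E$, the greedy set is $2s$-separated. The upper bound on $m$ gives
$$h=O(\rho/\ell^3),\qquad g\ge\ell^2,\qquad ts+\ell=O(g^2/\ell). \tag{5}$$

**Step 1: a missed peak creates false outliers.** Fix a deep point $x$. Round each point of $S\cap B(x,1+\rho)$, by a distance of at most $1/k$, to a fixed grid with $O(k^D)$ points in $B(x,2)$. Call the resulting list $Y$.

For a grid point $y$, let $z(y)$ be the point at distance $4\rho$ from $y$ in the direction of $x$, using any direction if $y=x$. For $y\in Y$, we have $z(y)\in B(x,1-2\rho)$. Let $F_y$ be the event that
$$y\text{ is the unique maximizer of }N\text{ on }Y,\qquad N(y)\le k-g,\qquad N(z(y))\ge k+g.$$
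These events are disjoint. Let $F(x)$ be their union.

Suppose that $F(x)$ and $\mathcal E$ hold. Some sample point is within $h$ of $z(y)$. By Lemma 1(c) and (5), it is a core-point in $B(x,1-\rho)$. For the same reason, $S\cap B(x,1+\rho)$ has no core-point. So all $\Omega(k\rho^D)$ sample points in $B(x,\rho)$ are false outliers. Integrating over $x$ gives
$$\mathbb E\,\Phi(S)\ge c\,\frac kn\int_{x\text{ deep}}\mathbb P(F(x)\cap\mathcal E)\,dx.$$
It therefore suffices to prove $\mathbb P(F(x))\ge c\sqrt\rho$.

**Step 2: conditioning on $S$ barely changes the means.** Let $\mathcal S$ record the indices and positions of the selected points $p_1,\dots,p_m$, in order. Given $\mathcal S$, the other $n-m$ points are i.i.d. from $f$ conditioned on a set $\Omega_{\mathcal S}$. For the uniform initialization, $\Omega_{\mathcal S}=\mathbb R^D$. For the greedy one, ties have probability zero, and with $S_i=\{p_1,\dots,p_i\}$ we have
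$$\Omega_{\mathcal S}=\{p:\ d(p,S_i)<d(p_{i+1},S_i)\text{ for all }i<m\}.$$

For a set $R$, let $q(R)=|S\cap R|$, and let $\mu'(R)$ be the conditional expected number of unselected points in $R$. We need the following regions:

- the reservoir $R_0=B(x,4)\setminus B(x,3)$;
- the $O(1)$ cubes of diameter $1/4$ in a fixed partition that meet $B(x,2)$;
- for each grid point $y$, the $2D$ caps $R(y,s/(4\sqrt D),e)$;
- for each grid point $y$, the lunes $R_+=B(z(y),1)\setminus B(y,1)$ and $R_-=B(y,1)\setminus B(z(y),1)$.

The lunes satisfy $\mu(R_+)=\mu(R_-)\asymp g^2$.

With probability $1-o(1)$, the first two kinds of region have $q=O(t+\ell)$, and the last two have $q=O(ts+\ell)$. For a uniform set this follows from (3). For the greedy set it follows from separation, since caps and lunes lie within $s$ of a unit sphere.

By Markov's inequality, we also have $\mathbb P(\mathcal E^c\mid\mathcal S)\le n^{-2}$ with probability $1-o(1)$. Taking conditional expectations in (3) then gives $q+\mu'=\mu+O(\sqrt{\ell\mu})$ for every listed region. In particular $\mu'\asymp\mu$. On $\mathcal E$, the number of unselected points in each region is $\mu'+O(\sqrt{\ell\mu})$.

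For the lunes we need a bound without the factor $\sqrt\ell$. For a fixed set $R$ and $|\zeta|\le1/2$, conditioning on $\mathcal S$ gives
$$\mathbb E\Big[(1+\zeta)^{q}\Big(1+\frac{\zeta\mu'}{n-m}\Big)^{n-m}\Big]=\mathbb E\,(1+\zeta)^{|X\cap R|}\le e^{\zeta\mu}.$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le 1/2$, it follows that
$$\mathbb E\exp\Big\{\zeta(q+\mu'-\mu)-\zeta^2\Big(q+\frac{\mu'^2}{n-m}\Big)\Big\}\le1 .$$

Apply Markov's inequality with $\zeta=\pm\ell/g$, and take a union bound over the $O(k^D)$ lunes. With probability $1-o(1)$, all the exponents above are $O(\ell)$. By (5) and $k\le n/\ell$, each lune has $q+\mu'^2/(n-m)=O(g^2/\ell)$. Hence
$$q(R_\pm)+\mu'(R_\pm)=\mu(R_\pm)+O(g)\quad\text{for all lunes}. \tag{6}$$
Call $\mathcal S$ *good* if all the conclusions of this step hold.

**Step 3: a likely starting configuration.** For $y\in Y$, let $E_y$ be the event that $\mathcal E$ and the following conditions hold.

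1. The point $y$ maximizes $N$ on $Y$, with ties broken by sample index. All other entries of $Y$ are at distance at least $s$ from $y$.
2. We have $k-2A\sqrt k\le N(y)\le k-2\sqrt k$.
3. In $R_0$ and in each of the $O(1)$ cubes, the number of unselected points is within $C\sqrt k$ of $\mu'$.

We claim that with probability at least $1/2$, $\mathcal S$ is good and some $E_y$ occurs.

Condition 3 fails with probability at most $0.01$ by Chebyshev's inequality. For condition 2, recall that for $r$ i.i.d. points and a VC class, the expected largest deviation of the counts from their means is $O(\sqrt r)$ (Boucheron et al., 2005, Section 3). Applied to the points in $B(x,3)$, this gives
$$\mathbb E\sup_{y\in B(x,2)}\big|N(y)-(k-A\sqrt k)\big|\le C_D\sqrt k .$$
So condition 2 fails with probability at most $0.01$ when $A=100C_D+2$.

Since $t$ exceeds a large constant, $Y$ is empty with probability at most $0.01$. For the greedy set, the distance requirement in condition 1 follows from separation.

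For the uniform set, fix $X\in\mathcal E$. If the requirement fails, then some selected point lies within $2s$ of the maximizer among the other $m-1$ selected points. Given those points, it is uniform on the rest of $X$. The failure probability is thus at most $Cm(ks^D+\ell)/(n-m)$, which is below $0.01$ for small $c_1$. This proves the claim.

**Step 4: planting the peak.** Condition on a good $\mathcal S$, fix $y\in Y$, and write $z=z(y)$. We change the unselected points twice.

First, form $X'$ by redrawing each unselected point of $R_+\cup R_-$ from its conditional distribution on $R_+\cup R_-$. Then $X'$ has the same law as $X$. Write $N'$ for its counts.

Given $X\in E_y$, the difference $N'(z)-N'(y)$ equals $q(R_+)-q(R_-)$ plus a sum of i.i.d. signs. The number of signs is $\mu'(R_+)+\mu'(R_-)+O(g\sqrt\ell)$. By (5) and (6), each sign has mean
$$\frac{\mu'(R_+)-\mu'(R_-)}{\mu'(R_+)+\mu'(R_-)}=O(1/\ell).$$
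Using (6) again, the difference has mean $O(g)$ and variance $\asymp g^2$. The Berry–Esseen theorem shows that, with probability at least a constant $c>0$,
$$N'(z)\ge N'(y)+3g. \tag{7}$$
If $X'$ also lies in $\mathcal E$, then $|N'-N|\le\Gamma:=Cg\sqrt\ell$ everywhere. This follows by applying (3), for both samples, to the intersections of $R_+\cup R_-$ with unit balls. Note that $\Gamma=o(\sqrt k)$.

Second, form $X''$ by moving points out of $R_0$. Move $b'=\lfloor2\Gamma\rfloor+1$ points into each of the $2D$ caps around $y$, and $b$ points into the cube containing $y$, where $0\le b\le2A\sqrt k$. All these regions are disjoint from each other and from the lunes.

The counts at $y$ and $z$ both rise by $2Db'+b$. By Lemma 3, the count at any other entry of $Y$ rises by at most $(2D-1)b'+b$. So $y$ becomes the unique maximizer on $Y$. By condition 2, at least $g$ values of $b$ put its count in $[k-2g,k-g]$. For these values, (7) gives $X''\in F_y$.

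Apply Lemma 2 to the unselected points of $X'$. The reservoir and the cube contribute $O(1)$ to $\kappa$, by condition 3. Each cap contributes
$$O\big(\Gamma\sqrt{\ell ks}/(ks)\big)=O\big(\ell\sqrt{\rho/s}\big)=O(1).$$
Averaging over $b$, we obtain
$$\mathbb P(F_y\mid\mathcal S)\ge\frac{cg}{\sqrt k}\,\Big(c\,\mathbb P(E_y\mid\mathcal S)-n^{-2}\Big).$$
Sum over the at most $n$ entries of $Y$, and average over good $\mathcal S$. Step 3 gives $\mathbb P(F(x))\ge cg/\sqrt k\ge c\sqrt\rho$, as required. ∎

**Remark 1.** Within the range of (b), and ignoring logarithms, a false outlier fraction of $\phi$ costs $(n/k)\phi^{-2D}$ queries under either initialization. For polynomially large $k$, even $m=n/(\log n)^{7D}$ leaves polynomially many false outliers in expectation. On the same density, Algorithm 1 leaves none with high probability.

### 4.6 Limits of every initialization

The next bounds hold even if $S$ is chosen with full knowledge of the output of DBSCAN.

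**Theorem 3.** Let the bandwidth be given by (1).

(a) Suppose that Assumptions 1 and 2 and (2) hold. With probability at least $1-n^{-4}$, every $S$ with $\Phi(S)=0$ has $|S|\ge c\,|X\cap L_f|/k$.

(b) Let $D\ge2$, $\lambda=1$, and $k=\lfloor n^\alpha\rfloor$, where $2\beta/(2\beta+D)<\alpha<1$ is fixed. There are a constant $c'=c'(\alpha,\beta,D)>0$ and a density, depending on $n$, with the following properties. The density satisfies Assumptions 1 and 2 with constants depending only on $D$ and $\beta$. With probability at least $1-n^{-4}$, every $S$ with $\Phi(S)=0$ has $|S|\ge n^{1+c'}/k$.

*Proof.* Work on $\mathcal E$. For (a), all points of $X\cap L_f$ are core-points by Lemma 1(a). Each selected point covers only $O(k)$ of them.

For (b), let $G$ consist of the points of a grid of spacing $20\varepsilon$ whose $10\varepsilon$-balls lie in $V$. Then $|G|\asymp n/k$. Use (4) with $L=B(G,2\varepsilon)$, $w=3\varepsilon$, and $\psi=\varepsilon^\beta\varphi(d(\cdot,G)/\varepsilon)$, where
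$$\varphi(u)=\begin{cases}2-u,&u\le2,\\ -\min\{u-2,3\}^\beta,&u>2.\end{cases}$$

Pass to units of $\varepsilon$, with the origin at a point of $G$. Let $\bar\varphi(r)$ be the average of $\varphi(|\cdot|)$ over $B(re_1,1)$. Its derivative is continuous and equals
$$\bar\varphi'(r)=\frac1{v_D}\int_{|\theta|=1}\varphi(|re_1+\theta|)\,\theta_1\,d\theta .$$
Pairing $\theta$ with its reflection in $e_1^\perp$ shows that $\bar\varphi'\le0$ for $r>0$, and that $\bar\varphi'<0$ on $[1,3]$. Also $\bar\varphi(1)>0>\bar\varphi(3)$, so $\bar\varphi$ has a simple zero $r_*\in(1,3)$.

For $|y|\le9$, (1) and (3) give
$$N(y)/k=1+\varepsilon^\beta\bar\varphi(|y|)+O(\ell/\sqrt k).$$
Set
$$\xi:=\frac{\ell}{\sqrt k\,\varepsilon^\beta}+\Big(\frac{\ell^2}k\Big)^{1/D}.$$
The condition on $\alpha$ makes $\xi$ polynomially small in $n$. Sample points with $|y|\le r_*-C\xi$ are core-points, and those with $r_*+C\xi\le|y|\le9$ are not. Every $\xi$-ball in $B(0,9)$ contains a sample point.

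Fix a unit vector $\theta$. There is a core-point within $\xi$ of $(r_*-(C+1)\xi)\theta$, and a sample point $x$ within $\xi$ of $(r_*+1-(C+3)\xi)\theta$. They are within distance $1$ of each other, so $x$ is not noise for DBSCAN.

If $\Phi(S)=0$, some core-point $y\in S$ is within $1$ of $x$. Then $|y|\le r_*+C\xi$ and $\langle y,\theta\rangle\ge r_*-O(\xi)$. Hence $|y-r_*\theta|^2=O(\xi)$.

So balls of radius $O(\sqrt\xi)$ around $S$ cover the sphere of radius $r_*$ around each point of $G$. This forces
$$|S|\ge c\,\frac nk\,\xi^{-(D-1)/2},$$
which proves (b). ∎

**Remark 2.** The exponent $(D-1)/2$ is the classical one for approximating a smooth convex body by a polytope (Dudley, 1974). It appears once the variation of $f$ across an $\varepsilon$-ball exceeds the sampling noise. Thus, for $D\ge2$, the exponent $2\beta/(2\beta+D)$ that balances bias and variance also marks where roughly $n/k$ core-points stop being enough.

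## 5. Conclusion

For i.i.d. samples with a regular level-set, and with the hyperparameters of Section 4.2, we determined up to logarithms the worst-case number of density queries that DBSCAN++ needs to reproduce DBSCAN. About $n/k$ adaptive queries are necessary and sufficient. Uniform and greedy $K$-center initialization approach the outliers of DBSCAN only at the worst-case rate $(mk/n)^{-1/(2D)}$.

The results are asymptotic in fixed dimension. We did not optimize the logarithmic factors or evaluate Algorithm 1 experimentally, and it can err on atypical datasets. A practical version with a much smaller polylogarithmic overhead is a natural next step.
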